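\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\begin{document}

\title{How well a quantum statistical model can be mapped to a less informative
family of pure states by a trace preserving positive map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A statistical model is called more informative than another if it performs at
least as well in every decision problem. For families of probability
distributions with a finite parameter set $\Theta$, Blackwell's theorem
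identifies this order with convertibility: the less informative family is the
image of the more informative one under a transition probability (see
\cite{Torgersen}).

The same definition applies to finite families of density operators on finite
dimensional spaces, with measurements as decision rules. The resulting order is
written $\{\rho_\theta\}\geq^{c}\{\sigma_\theta\}$. It holds if and only if, for
every POVM $\{E_j\}$ with finitely many outcomes, there is a POVM $\{M_j\}$ with
\begin{equation}
\tr\rho_\theta M_j=\tr\sigma_\theta E_j,\qquad\forall\theta\in\Theta,\ \forall j
\label{sim}
\end{equation}
\cite{Buscemi}\cite[Theorem 2]{Jencova12}. We then say that $\{M_j\}$ simulates
$\{E_j\}$. Quantum decision problems give a stronger order, which corresponds to
completely positive maps \cite{Jencova15}\cite{Matsumoto10}. It was asked
whether $\geq^{c}$ corresponds to trace preserving positive maps
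\cite{Buscemi}\cite{Shmaya}, and Matsumoto \cite{Matsumoto14} showed that it
does not. In his example the $\sigma_\theta$ are two pure states, while
$\rho_\theta$ is a classical signal which either discloses $\theta$ or says
nothing. Recent work \cite{LW} describes the models that positive maps convert
into each other in both directions.

Here we determine how far Matsumoto's example can be pushed while the less
informative model remains pure. For unit vectors $\psi_\theta\in\C^d$, let
\[
F(\rho,\psi):=\max_{\Gamma}\min_{\theta\in\Theta}
\langle\psi_\theta|\Gamma(\rho_\theta)|\psi_\theta\rangle ,
\]
where $\Gamma$ runs over trace preserving positive maps. Let $F_d$ be the
infimum of $F(\rho,\psi)$ over all finite $\Theta$, all $\psi_\theta\in\C^d$, and
all finite dimensional models with
$\{\rho_\theta\}\geq^{c}\{\proj{\psi_\theta}\}$. Let $F_d^{\rm com}$ be the same
infimum with the $\rho_\theta$ required to commute. The example of
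\cite{Matsumoto14} gives $F_d\leq F_d^{\rm com}<1$ for $d\geq2$. Simulating a
$2$-design measurement and preparing the observed vector gives
$F_d\geq2/(d+1)$. We know of no earlier result on the order of either quantity.

Below, $\gamma=0.577\ldots$ is Euler's constant and $H_d=\sum_{n=1}^d1/n$. A map
is decomposable if it is the sum of a completely positive map and a completely
positive map followed by transposition.

\begin{theorem}\label{main}
If $\Theta$ is finite, $\psi_\theta\in\C^d$ and
$\{\rho_\theta\}\geq^{c}\{\proj{\psi_\theta}\}$, there is a trace preserving
decomposable map $\Gamma$ with
\[
\langle\psi_\theta|\Gamma(\rho_\theta)|\psi_\theta\rangle\geq
\frac{1-\gamma}{H_d-\gamma},\qquad\forall\theta\in\Theta .
\]
This is asymptotically optimal, even among all positive maps: as $d\to\infty$,
\[
F_d=\frac{1-\gamma}{\ln d}\left(1+O\bigl((\ln d)^{-1/3}\bigr)\right).
\]
\end{theorem}

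\begin{theorem}\label{com}
$F_d^{\rm com}\geq1/2$ for every $d$, and $F_d^{\rm com}\to1/2$ as $d\to\infty$.
\end{theorem}

Thus every positive map can fail almost completely, but the best fidelity
decays only logarithmically in the dimension. Transposition is essential in
Theorem~\ref{main}. If $\rho_\theta=\proj{\bar\psi_\theta}$ and the
$\psi_\theta$ form a $2$-design, completely positive maps achieve only
$2/(d+1)$ \cite{BDPS}. The constant $1-\gamma$ is familiar as the limit of the
accessible information of the uniform ensemble of pure states \cite{JRW}, whose
Holevo information is $\ln d$. Our examples use parameter sets that grow
rapidly with $d$, and we do not try to minimize their size.

A classical model satisfying (\ref{sim}) is also known as a hidden variable, or
ontological, model. Our construction gives one for all pure states at once.
It shows that finiteness of $\Theta$ is needed in Theorem~\ref{com}.

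\begin{theorem}\label{hv}
For all large $d$, there is a hidden variable model which exactly reproduces
every POVM with finitely many outcomes on every pure state of $\C^d$, and has
the following property. If the state $\psi$ is uniformly random, then every
measurable estimate $\tau$ of the state from one sample of the hidden variable
satisfies $\E\langle\psi|\tau|\psi\rangle\leq(1-\gamma+o(1))/\ln d$.
\end{theorem}

For comparison, in the models of \cite{ABCL}\cite{LJBR} the hidden variable
contains the state itself with probability $1-O(1/d)$. Those papers, like
\cite{BCLM}, study the overlap of the distributions assigned to two states. In
Theorem~\ref{hv} any two such distributions are mutually singular, yet no
measurable procedure recovers the state.

We first prove the lower bounds. Throughout, $g$ denotes a standard complex
Gaussian vector in $\C^d$. For a unit vector $u$, the variable
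$|\langle u|g\rangle|^2$ is exponential with mean $1$, and $\|g\|^2$ has the
gamma distribution with shape $d$, independently of $g/\|g\|$. We use
\begin{equation}
\E\,|\langle u|g\rangle|^2\ln|\langle u|g\rangle|^2=1-\gamma,\qquad
\E\,\|g\|^2\ln\|g\|^2=d\,(H_d-\gamma).\label{moments}
\end{equation}
For a function $\omega$ whose values are positive operators or nonnegative
numbers, put
\[
\Ent(\omega):=\E\tr\omega(g)\ln\omega(g)-\tr(\E\omega)\ln(\E\omega).
\]

The next lemma has operators as weights. With scalar weights it is the entropic
form of the geometric Brascamp--Lieb inequality, and we follow the semigroup
proof of that case \cite{CC}\cite{CLL}. In the noncommutative inequalities of
\cite{BSW}\cite{CL}, by contrast, the weights are scalars.

\begin{lemma}\label{BL}
Let $B_\theta\geq0$ be finitely many operators on a finite dimensional space
$\mathcal H$, and let $\psi_\theta\in\C^d$ be unit vectors with
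\begin{equation}
\sum_\theta B_\theta\otimes\proj{\psi_\theta}\leq\one,\qquad
\sum_\theta B_\theta\otimes\proj{\bar\psi_\theta}\leq\one.\label{frame}
\end{equation}
Let $\omega$ be a measurable function on $\C^d$, of at most polynomial growth,
whose values are positive operators on $\mathcal H$. Suppose that each
$h_\theta(g):=\tr B_\theta\,\omega(g)$ is almost everywhere a function of
$\langle\psi_\theta|g\rangle$. Then $\sum_\theta\Ent(h_\theta)\leq\Ent(\omega)$.
\end{lemma}

\begin{proof}
We may assume $B_\theta\neq0$. By adding a small multiple of $\one$ to $\omega$
and using dominated convergence, we may also assume that $\omega$ is bounded
below by a positive constant. Let
\[
\omega_t(g):=\E_{g'}\,\omega\bigl(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\bigr),
\]
where $g'$ is an independent copy of $g$. For $t>0$ this function is smooth,
with derivatives of polynomial growth. It tends in $L^2$ to $\omega$ as
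$t\to0$, and to $\E\omega$ as $t\to\infty$. Differentiating in $t$ and
integrating by parts therefore gives
\[
\Ent(\omega)=\frac12\int_0^\infty\E\,I(\omega_t)\,dt,\qquad
I(\omega):=\sum_{k=1}^{2d}\tr(\partial_k\omega)(\partial_k\ln\omega),
\]
where $\partial_k$ are the derivatives in $\mathbb R^{2d}=\C^d$. The same
formula holds for $h_\theta$, and $\tr B_\theta\omega_t$ is again a function of
$\langle\psi_\theta|g\rangle$. So it suffices to prove, pointwise and for
smooth $\omega$, that $I(\omega)\geq J:=\sum_\theta I(h_\theta)$.

Work in an eigenbasis of $\omega$, with eigenvalues $\lambda_a$. The logarithmic
mean is at most the arithmetic mean, so for any Hermitian $X_k$,
\begin{equation}
I(\omega)\geq\sum_{k,a,b}\frac{2|(\partial_k\omega)_{ab}|^2}{\lambda_a+\lambda_b}
\geq\sum_k\bigl(2\tr X_k\,\partial_k\omega-\tr\omega X_k^2\bigr).\label{sld}
\end{equation}
Choose $X_k:=\sum_\theta(\partial_k\ln h_\theta)B_\theta$. Then
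$\sum_k\tr X_k\,\partial_k\omega=J$. The gradient of $\ln h_\theta$, regarded as
a vector in $\C^d$, has the form $s_\theta=c_\theta\psi_\theta$ with
$c_\theta\in\C$. Hence $J=\sum_\theta|c_\theta|^2h_\theta$ and
\[
\sum_kX_k^2=\frac12\sum_{\theta,\theta'}
\bigl(\langle s_\theta|s_{\theta'}\rangle
+\langle\bar s_\theta|\bar s_{\theta'}\rangle\bigr)B_\theta B_{\theta'}.
\]
Put $Q:=\sum_\theta B_\theta^{1/2}\otimes|\psi_\theta\rangle\langle\theta|$ and
$C:=\sum_\theta c_\theta B_\theta^{1/2}\otimes|\theta\rangle$. The first
condition in (\ref{frame}) says $QQ^\dagger\leq\one$, so
\[
\sum_{\theta,\theta'}\langle s_\theta|s_{\theta'}\rangle B_\theta B_{\theta'}
=C^\dagger Q^\dagger QC\leq C^\dagger C=\sum_\theta|c_\theta|^2B_\theta .
\]
The second condition gives the same bound for the conjugate vectors. Thus
$\sum_k\tr\omega X_k^2\leq J$, and (\ref{sld}) yields $I(\omega)\geq2J-J=J$.
\end{proof}

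\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let the $\rho_\theta$ act on $\mathcal H$. For $J_1,J_2\geq0$ on
$\mathcal H\otimes\C^d$ with $\tr_2(J_1+J_2)=\one$, the map
\[
\Gamma(X)=\tr_1\bigl[(X\otimes\one)(J_1+J_2^{T_2})\bigr]
\]
is trace preserving and decomposable. Here $T_2$ transposes the second factor.
These maps form a compact convex set, so by the minimax theorem it is enough
to bound the best average fidelity for each prior $\pi$. The average fidelity
of $\Gamma$ is $\tr J_1R+\tr J_2R^{T_2}$, where
$R:=\sum_\theta\pi_\theta\rho_\theta\otimes\proj{\psi_\theta}$. By semidefinite
programming duality (both programs are strictly feasible), its maximum is
\[
\inf\{\tr Y:\ Y>0,\ Y\otimes\one\geq R,\ Y\otimes\one\geq R^{T_2}\}.
\]
Fix such a $Y$. Then $B_\theta:=\pi_\theta Y^{-1/2}\rho_\theta Y^{-1/2}$ satisfies
(\ref{frame}).

For each unitary $U$, let $\{M_j^U\}_{j=1}^d$ simulate the measurement in the
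basis formed by the columns $U_j$. Take the simulating POVM of least
Hilbert--Schmidt norm. It is unique and semialgebraic in $U$, hence measurable.
Let $U$ be Haar distributed, let $j$ be independent and uniform, and define
$\Psi(u):=\E[M_j^U\,|\,U_j=u]$. For a uniformly random unit vector $u$, we have
$\E\Psi(u)=\one/d$ and, almost surely,
\[
0\leq\Psi(u)\leq\one,\qquad
\tr\rho_\theta\Psi(u)=|\langle\psi_\theta|u\rangle|^2 .
\]
Let $\omega(g):=\|g\|^2\,Y^{1/2}\Psi(g/\|g\|)Y^{1/2}$. Then $\E\omega=Y$,
$\omega(g)\leq\|g\|^2Y$, and
$\tr B_\theta\omega(g)=\pi_\theta|\langle\psi_\theta|g\rangle|^2$. Lemma
\ref{BL}, operator monotonicity of the logarithm and (\ref{moments}) give
\[
1-\gamma\leq\E\tr\omega(g)\bigl(\ln\omega(g)-\ln Y\bigr)
\leq\E\bigl[\tr\omega(g)\,\ln\|g\|^2\bigr]=(H_d-\gamma)\tr Y .
\]
This is the required bound on $\tr Y$.
\end{proof}

The bound for commuting models rests on state exclusion. Its use to restrict
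the supports of hidden variable models is standard \cite{BCLM}, and the duality
below is from \cite{BJOP}.

\medskip
\begin{proof}[Proof of the lower bound in Theorem \ref{com}]
Let $\{|\lambda\rangle\}$ be a common eigenbasis of the $\rho_\theta$. Fix
$\lambda$ for which
$S:=\{\theta:\langle\lambda|\rho_\theta|\lambda\rangle>0\}$ is nonempty. No POVM
$\{E_\theta\}_{\theta\in S}$ satisfies
$\langle\psi_\theta|E_\theta|\psi_\theta\rangle=0$ for all $\theta\in S$. Indeed,
a POVM simulating it would have $\langle\lambda|M_\theta|\lambda\rangle=0$ for
every outcome. Therefore
\[
0<\min_{E}\sum_{\theta\in S}\langle\psi_\theta|E_\theta|\psi_\theta\rangle
=\max\{\tr Y:\ Y=Y^\dagger,\ Y\leq\proj{\psi_\theta}\ \ \forall\theta\in S\}.
\]
Take an optimal $Y$, with largest eigenvalue $y>0$ and corresponding unit
eigenvector $\xi_\lambda$. The quadratic form of $Y$ is nonpositive on each
hyperplane $\psi_\theta^\perp$, $\theta\in S$, so the other eigenvalues are
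nonpositive. Their sum exceeds $-y$, and hence
$Y\geq y(2\proj{\xi_\lambda}-\one)$. Evaluating this on the projection of
$\xi_\lambda$ onto $\psi_\theta^\perp$ gives
$|\langle\psi_\theta|\xi_\lambda\rangle|^2\geq1/2$ for every $\theta\in S$. So
measuring $\lambda$ and preparing $\xi_\lambda$ has fidelity at least $1/2$.
\end{proof}

We turn to the examples. As in \cite{Matsumoto14}, the more informative model
sometimes discloses the parameter. The rest of the time it shows a list of $m$
states, one of which is the true state. The other entries are uniformly random,
and the position of the true one is hidden. We will see that about
$\ln d/(1-\gamma)$ entries can be allowed.

Let $d$ be sufficiently large, and put
\[
L:=\ln d,\quad\varepsilon:=L^{-2},\quad\alpha:=7\varepsilon,\quad K:=L^2,\quad
\eta:=e^{-K/2},\quad T:=d/L^8 .
\]
Fix an integer $m$ with
\[
2\leq m\leq m_d:=\bigl\lfloor(L-L^{2/3})/(1-\gamma)\bigr\rfloor .
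\]
Every POVM is a coarse graining of one with rank one elements, so consider
\[
E_j=d\,r_j\proj{u_j},\qquad\|u_j\|=1,\quad0<r_j\leq1/d,\quad\sum_jr_j=1 .
\]
For a unit vector $\phi$, write $x_j(\phi):=|\langle u_j|\phi\rangle|^2$ and
$q_\phi(j):=d\,r_jx_j(\phi)$. For a list $(\phi_1,\ldots,\phi_m)$, write
\[
w_j:=\min_ix_j(\phi_i),\qquad W:=\sum_jr_jw_j ,
\]
and let $\mathcal A$ be the event that
$|\langle\phi_i|\phi_{i'}\rangle|\geq1/d$ for all $i,i'$. In Lemmas
\ref{small}--\ref{rule}, $\phi_1$ is an arbitrary fixed unit vector,
$q:=q_{\phi_1}$, and $\phi_2,\ldots,\phi_m$ are independent and uniform. All
estimates are uniform in $\phi_1$, $m$ and the POVM.

For a uniform $\phi$ and unit vectors $u,u'$, we have
\begin{equation}
\Prob(|\langle u|\phi\rangle|^2\leq s)\leq ds,\qquad
\Prob(|\langle u|\phi\rangle|^2\leq s,\ |\langle u'|\phi\rangle|^2\leq s)
\leq\frac{d^2s^2}{1-|\langle u|u'\rangle|^2}.\label{ball}
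\end{equation}
This is because the projections of $\phi$ onto $\C$ and $\C^2$ have densities at
most $d/\pi$ and $d^2/\pi^2$.

\begin{lemma}\label{small}
$\Prob(\mathcal A,\ W\leq s)\leq d^{17}s^2$ for all $s\geq0$.
\end{lemma}

\begin{proof}
It suffices to treat $s>0$. Put $\zeta:=1/(8d^3)$ and $s':=2ds/\zeta$. We may
assume $s'\leq1/(4d^2)$, since otherwise $d^{17}s^2\geq1$. Let
$y_j:=\min_{i\geq2}x_j(\phi_i)$, and call $j$ blocked if $y_j\leq s'$.

Suppose that $\mathcal A$ holds and $W\leq s$. As $w_j\geq x_j(\phi_1)y_j$, we
have $\sum_jq(j)y_j\leq ds$. So the unblocked outcomes have $q$-mass at most
$\zeta/2$. Let $j$ be blocked, and let $P_j:=\one-\proj{u_j}$. For some
$i\geq2$,
\[
\frac1d\leq|\langle\phi_1|\phi_i\rangle|
\leq|\langle u_j|\phi_i\rangle|+\|P_j\phi_1\|\leq\frac1{2d}+\|P_j\phi_1\| .
\]
Expanding $\phi_1=\sum_kd\,r_k\langle u_k|\phi_1\rangle u_k$ and using the
Cauchy--Schwarz inequality,
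\[
\frac1{4d^2}\leq\|P_j\phi_1\|^2\leq d\sum_kq(k)\|P_ju_k\|^2 .
\]
Hence the outcomes $k$ with $\|P_ju_k\|^2\geq\zeta$ have $q$-mass at least
$\zeta$. It follows that the pairs $(j,k)$ with both members blocked and
$\|P_ju_k\|^2\geq\zeta$ have $(q\times q)$-mass at least $\zeta/4$.

By (\ref{ball}), a fixed pair with $\|P_ju_k\|^2\geq\zeta$ has both members
blocked with probability at most $m^2d^2s'^2/\zeta$. Markov's inequality now
bounds the probability in the lemma by
$4m^2d^2s'^2/\zeta^2=2^{16}m^2d^{16}s^2\leq d^{17}s^2$.
\end{proof}

The basic way to simulate the POVM from a list is to choose $j$ with
probability proportional to $r_j\prod_ix_j(\phi_i)$. Likelihood weighting of
this kind is familiar from channel synthesis \cite{Cuff}. Its purpose here is
to make several independent signals each informative about one variable, a
situation studied in \cite{HST}. Since we need exact simulation for every
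state, the weights have to be modified.

Let $S_1,\ldots,S_m$ be independent gamma variables with shape $d$, independent
of the list. Put $V_{ij}:=S_ix_j(\phi_i)$ and
\begin{gather*}
A_j:=\min\Bigl\{T,\ \prod_i\min(V_{ij},K)\Bigr\},\\
G_j:=1_{\{w_j\geq\eta\}}\Bigl(A_j+\sum_i(V_{ij}-K)_+\Bigr),\qquad
Z:=\sum_jr_jG_j .
\end{gather*}
For $i\geq2$, the vectors $g_i:=\sqrt{S_i}\,\phi_i$ are independent standard
Gaussian vectors, and $V_{ij}=|\langle u_j|g_i\rangle|^2$.

We will use the geometric Brascamp--Lieb inequality \cite{Barthe} in its
Gaussian form. If $\Pi_j$ are orthogonal projections on a Euclidean space,
$c_j>0$, $\sum_jc_j\Pi_j=\one$, and $\xi$ is a centered isotropic Gaussian
vector, then for measurable $f_j\geq0$,
\begin{equation}
\E\prod_jf_j(\Pi_j\xi)^{c_j}\leq\prod_j\bigl(\E f_j(\Pi_j\xi)\bigr)^{c_j}.
\label{gbl}
\end{equation}

\begin{lemma}\label{weights}
$\E\,r_jG_j\leq(1+m\eta)\,q(j)$ for every $j$, and
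$\Prob(Z<1-4\varepsilon)\leq e^{-K/3}$.
\end{lemma}

\begin{proof}
For $i\geq2$ the $V_{ij}$ are independent with mean $1$, so
\begin{equation}
\E\bigl[A_j+(V_{1j}-K)_+\bigr]\leq\E V_{1j}=d\,x_j(\phi_1).\label{mean}
\end{equation}
Moreover, $\E(V_{ij}-K)_+=\eta^2$ for $i\geq2$, and
$1_{\{w_j\geq\eta\}}\leq x_j(\phi_1)/\eta$. This proves the first assertion.

For the second, condition on $S_1$ and put $v_j:=\min(V_{1j},K)$. Let
$V_2^*,\ldots,V_m^*$ be independent with density $ve^{-v}$. Then
\[
\E[A_j|S_1]\geq v_j\,\Prob\Bigl(\max_iV_i^*\leq K,\ \prod_iV_i^*\leq T/K\Bigr).
\]
We have $\Prob(V_i^*>K)=(1+K)e^{-K}$. Also,
$\E(V_i^*)^s\leq e^{(1-\gamma)s+s^2/2}$ for $s\geq0$, because the logarithm of
the gamma function has derivative $1-\gamma$ at $2$ and second derivative less
than $1$ on $[2,\infty)$. Take $s=L^{-1/3}/4$. Using
$m(1-\gamma)\leq L-L^{2/3}$ and $m\leq3L$, we get
\[
\Prob\Bigl(\prod_iV_i^*>T/K\Bigr)
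\leq\exp\Bigl(-s(L^{2/3}-10\ln L)+\tfrac32Ls^2\Bigr)\leq e^{-L^{1/3}/8}.
\]
Consequently,
\begin{equation}
(1-\varepsilon)v_j\leq\E[A_j|S_1]\leq v_j\leq K .\label{cond}
\end{equation}

Apply (\ref{gbl}) to $\xi=(g_2,\ldots,g_m)$, with $c_j=d\,r_j$,
$\Pi_j=\proj{u_j}\otimes\one_{m-1}$ and $f_j=e^{-\lambda A_j}$, $\lambda>0$. Put
$\nu:=\sum_jr_j\E[A_j|S_1]$. Since $A_j\geq0$ and $\E[A_j^2|S_1]\leq TK$,
\[
\E\Bigl[e^{-\lambda d\sum_jr_jA_j}\Big|S_1\Bigr]
\leq e^{-\lambda d\nu+d\lambda^2TK/2}.
\]
The choice $\lambda=\varepsilon/(TK)$ shows that
$\sum_jr_jA_j\geq\nu-\varepsilon$, except with probability
$e^{-d\varepsilon^2/(2TK)}=\eta$. Also $S_1\geq(1-\varepsilon)d$, except with
probability $e^{-d\varepsilon^2/2}\leq\eta$. Outside these two events,
(\ref{cond}) and $\sum_jr_jV_{1j}=S_1/d$ give
\[
\sum_jr_j\bigl(A_j+(V_{1j}-K)_+\bigr)
\geq(1-\varepsilon)S_1/d-\varepsilon\geq1-3\varepsilon .
\]

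It remains to bound the part of this sum which comes from outcomes with
$w_j<\eta$. If $x_j(\phi_1)<\eta$, the bracket has mean at most $d\eta$ by
(\ref{mean}). Otherwise, the bracket is at most $T+S_1$, and by (\ref{ball}) the
event $w_j<\eta$, which is independent of $S_1$, has probability at most
$md\eta$. So this part has mean at most $2md^2\eta$. Altogether,
\[
\Prob(Z<1-4\varepsilon)\leq2\eta+2md^2\eta/\varepsilon\leq e^{-K/3},
\]
as claimed.
\end{proof}

\begin{lemma}\label{rule}
Let $0\leq t\leq\eta$. There is a randomized rule, invariant under permutations
of the list, which either outputs some $j$ or abstains, such that

\noindent(i) it abstains only if $W\leq2t$;

\noindent(ii) it outputs $j$ only if $w_j\geq t$;

\noindent(iii) $\Prob(\mathcal A,\ \text{output }j)\leq(1+5\varepsilon)\,q(j)$
for every $j$.
\end{lemma}

\begin{proof}
Draw $S_1,\ldots,S_m$. If $Z\geq1-4\varepsilon$, output $j$ with probability
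$r_jG_j/Z$. If $Z<1-4\varepsilon$ and $W>2t$, output $j$ with probability
proportional to $r_jw_j1_{\{w_j\geq t\}}$. In the remaining case, abstain.
Properties (i) and (ii) are clear.

By Lemma \ref{weights}, the first case contributes at most
$(1+m\eta)q(j)/(1-4\varepsilon)$ to (iii). In the second case the normalizing
sum is at least $W-t\geq W/2$, so $j$ is output with probability at most
$2q(j)/(dW)$. By Lemmas \ref{small} and \ref{weights},
\[
\E\bigl[1_{\mathcal A}1_{\{Z<1-4\varepsilon\}}W^{-1}\bigr]
\leq\int_0^\infty\min\{e^{-K/3},d^{17}y^{-2}\}\,dy
=2d^{17/2}e^{-K/6}=o(\varepsilon).
\]
Adding the two contributions proves (iii).
\end{proof}

An upper bound such as (iii) is all that exact simulation requires. Suppose
that a model either discloses $\theta$ or shows a signal, and that we have a
rule which always produces an outcome from the signal. Suppose also that
\begin{equation}
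p_\theta(j):=\Prob_\theta(\text{a signal is shown and the output is }j)
\leq q_{\psi_\theta}(j),\qquad\forall\theta,\ \forall j.\label{sub}
\end{equation}
The differences $q_{\psi_\theta}(j)-p_\theta(j)$ sum to the probability of
disclosure. When $\theta$ is disclosed, output $j$ with probability proportional
to this difference. The overall distribution is then exactly $q_{\psi_\theta}$.

\medskip
\begin{proof}[Proof of Theorem \ref{hv}]
Take $m=m_d$. Given $\psi$, insert it at a uniformly random position among $m-1$
independent uniform vectors. If $\mathcal A$ holds, then with probability
$1-\alpha$ the hidden variable is the list of the corresponding rays. In all
other cases it discloses the ray of $\psi$.

Use Lemma \ref{rule} with $t=0$; its rule depends only on rays. By Lemma
\ref{small}, the rule almost surely does not abstain on $\mathcal A$. Since
$(1-\alpha)(1+5\varepsilon)\leq1$, condition (\ref{sub}) holds, and every POVM is
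reproduced exactly.

If $\psi$ is uniform, the list consists of independent uniform vectors and is
independent of the position of $\psi$. By (\ref{ball}), disclosure has
probability at most $\alpha+m^2/d$. By considering the Gram matrix, we have
\begin{equation}
\Bigl\|\sum_i\proj{\phi_i}\Bigr\|
\leq1+\Bigl(\sum_{i\neq i'}|\langle\phi_i|\phi_{i'}\rangle|^2\Bigr)^{1/2}
\label{gram}
\end{equation}
for any unit vectors. So the mean fidelity of any estimate is at most
$\alpha+m^2/d+1/m+d^{-1/2}=(1-\gamma+o(1))/\ln d$.
\end{proof}

By Theorem \ref{com}, no finite commuting model can imitate this construction
with long lists. The obstacle is a rare event in which every outcome is ruled
out by some entry of the list. We get around it by attaching a quantum state
to the list. This state will say nothing about the hidden position on average,
but it will resolve the rare event by means of the following lemma. The lemma
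combines the fact that diagonally dominant matrices have factor width two
\cite{BCPT} with the Gram matrix description of exclusion measurements
\cite{JRS}.

\begin{lemma}\label{two}
Suppose that at most $N$ unit vectors $e_a$ satisfy
$|\langle e_a|e_b\rangle|\leq1/N$ for $a\neq b$. Then there is a POVM each of whose
elements annihilates all but at most two of the $e_a$.
\end{lemma}

\begin{proof}
For each pair $a<b$, subtract from the Gram matrix the positive matrix of rank
at most one, supported on $\{a,b\}$, which has the same off-diagonal entries
there and has both diagonal entries equal to $|\langle e_a|e_b\rangle|$. The
remainder is diagonal and nonnegative. Hence
$\langle e_a|e_b\rangle=\sum_k\overline{f_k(a)}f_k(b)$, where each $f_k$ is
supported on at most two indices. The map $e_a\mapsto(f_k(a))_k$ is an isometry
on the span of the $e_a$. Pull back the coordinate measurement by this
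isometry, and add the projection onto the orthogonal complement of the span.
\end{proof}

We can now define the finite example. Put $N:=md^3$ and choose a prime
$D\geq N^2$. For $1\leq i\leq m$ and $1\leq a\leq D$, let
\[
e_{i,a}:=D^{-1/2}\bigl(e^{2\pi\sqrt{-1}\,(in^2+an)/D}\bigr)_{n=1}^{D}\in\C^D .
\]
These are $m$ mutually unbiased bases \cite{WF}. For each $i$ the $e_{i,a}$ form
an orthonormal basis, and vectors from different bases have overlap
$D^{-1/2}\leq1/N$ in modulus.

Choose $z_1,\ldots,z_D\in\C^d$ of norm at most $1$, no $d+1$ of which lie on a
complex affine hyperplane. By compactness there is $\kappa\in(0,1]$ such that,
for every unit vector $u$ and every $\beta\in\C$,
\begin{equation}
|\beta+\langle u|z_a\rangle|\geq\kappa\quad
\text{for all but at most $d$ values of $a$}.\label{general}
\end{equation}
Finally, let $\delta>0$ be sufficiently small in terms of $d$ and $\kappa$. Take a
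maximal $\delta$-separated set $\mathcal C$ of unit vectors in $\C^d$. Let $\mu(c)$
be the uniform measure of the Voronoi cell of $c\in\mathcal C$. Every point of
that cell is within distance $\delta$ of $c$. The pure state model is
\[
\Theta:=\mathcal C\times\{1,\ldots,D\},\qquad
\psi_{c,a}:=\frac{c+\delta z_a}{\|c+\delta z_a\|},
\]
so that $\|\psi_{c,a}-c\|\leq2\delta$.

The state $\rho_{c,a}$ acts on
$(\C^{\mathcal C^m}\otimes\C^D)\oplus\C^\Theta$ and is prepared as follows. Choose a
position $i_0\in\{1,\ldots,m\}$ uniformly and set $c_{i_0}:=c$. Draw the other
entries of $\mathbf c=(c_1,\ldots,c_m)$ independently from $\mu$. If
$|\langle c_i|c_{i'}\rangle|\geq2/d$ for all $i,i'$, then with probability
$1-\alpha$ show the signal
\[
\proj{\mathbf c}\otimes\proj{e_{i_0,a}} .
\]
In all other cases disclose $\theta=(c,a)$ by preparing $\proj{\theta}$ in the
second summand.

Let us first check that no trace preserving positive map $\Gamma$ does well.
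Draw $c$ from $\mu$ and $a$ uniformly. Then $\mathbf c$ has distribution $\mu^m$ and
is independent of $i_0$ and $a$. By (\ref{ball}), disclosure has probability at
most $\alpha+9m^2/d$. Since $\Gamma$ sends states to states, replacing
$\psi_{c,a}$ by $c$ in the fidelity changes it by at most $4\delta$. After this
replacement, average over $a$. The output on a signal becomes
\[
\Gamma\bigl(\proj{\mathbf c}\otimes\one/D\bigr),
\]
which does not depend on $i_0$. Averaging over $i_0$ therefore gives a fidelity
of at most $\|\sum_i\proj{c_i}\|/m$. Now use (\ref{gram}), together with
$\E|\langle c_i|c_{i'}\rangle|^2\leq1/d+4\delta\leq4/d$ for $i\neq i'$. We obtain
\begin{equation}
F(\rho,\psi)\leq\alpha+\frac{9m^2}{d}+4\delta+\frac1m+\frac2{\sqrt d}
\leq\frac1m+8\varepsilon .\label{upper}
\end{equation}

It remains to prove $\{\rho_\theta\}\geq^{c}\{\proj{\psi_\theta}\}$. A rank one POVM
$\{E_j\}$ is a convex combination of POVMs $\{\lambda_jE_j\}$ with at most $d^2$
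nonzero elements, given by the vertices of the polytope
$\{\lambda\geq0:\sum_j\lambda_jE_j=\one\}$. So we may assume that there are at most
$d^2$ outcomes. For unit vectors $\phi,\phi'$ we have
$|\langle\phi|\phi'\rangle|\leq\sum_j\sqrt{q_\phi(j)q_{\phi'}(j)}$. Therefore,
\begin{equation}
|\langle\phi|\phi'\rangle|\geq1/d\quad\Longrightarrow\quad
\min\{q_\phi(j),\,q_{\phi'}(j),\,d\,r_j\}\geq d^{-6}\ \text{ for some }j.
\label{common}
\end{equation}

On receiving a signal, draw each $\phi_i$ uniformly from the cell of $c_i$. The
resulting list lies in $\mathcal A$. Apply the rule of Lemma \ref{rule} with
$t:=(6\delta/\varepsilon)^2\leq\eta$. To analyze it, fix $\theta$ and $i_0$, and
imagine that the $\phi_i$ are drawn whether or not a signal is shown. Then the
$\phi_i$ with $i\neq i_0$ are independent and uniform, and
$\|\phi_{i_0}-\psi_\theta\|\leq3\delta$. The rule outputs $j$ only if
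$x_j(\phi_{i_0})\geq t$, and in that case
\[
q_{\psi_\theta}(j)\geq(1-3\delta/\sqrt t)^2\,q_{\phi_{i_0}}(j)
\geq(1-\varepsilon)\,q_{\phi_{i_0}}(j).
\]
So the probability that a signal is shown and the rule outputs $j$ is at most
\begin{equation}
\frac{(1-\alpha)(1+5\varepsilon)}{1-\varepsilon}\,q_{\psi_\theta}(j)
\leq(1-\varepsilon)\,q_{\psi_\theta}(j).\label{first}
\end{equation}
By Lemma \ref{small}, the probability that a signal is shown and the rule
abstains is at most $4d^{17}t^2$, which is of order $\delta^4$.

When the rule abstains, we use the system $\C^D$, which has not been touched so
far. Regard each pair $(i,b)$ as a candidate for $(i_0,a)$, representing the
state $\psi_{c_i,b}$. Call the candidate exceptional if
\[
|\langle u_j|c_i+\delta z_b\rangle|<\kappa\delta\quad\text{for some }j .
\]
By (\ref{general}), there are at most $m\cdot d^2\cdot d=N$ exceptional
candidates. Perform the measurement of Lemma \ref{two} for their vectors
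$e_{i,b}$. Its result rules out all exceptional candidates but at most two. If
fewer than two remain, complete them to a pair with arbitrary candidates. The
two states represented by this pair have overlap at least
$2/d-4\delta\geq1/d$. Output a $j$ supplied by (\ref{common}) for these states.

If the true candidate is exceptional, it belongs to the pair with probability
one, so $q_{\psi_\theta}(j)\geq d^{-6}$. If it is not exceptional, then
$x_j(\psi_\theta)\geq\kappa^2\delta^2/4$, while $d\,r_j\geq d^{-6}$. In either case,
an outcome $j$ produced after an abstention satisfies
\[
q_{\psi_\theta}(j)\geq\frac{\kappa^2\delta^2}{4d^6}.
\]
This bound is of order $\delta^2$, and $\kappa$ does not depend on $\delta$. So for
small $\delta$, abstentions add at most $\varepsilon\,q_{\psi_\theta}(j)$ to the
probability of each $j$. Together with (\ref{first}), this proves (\ref{sub}),
and hence $\{\rho_\theta\}\geq^{c}\{\proj{\psi_\theta}\}$.

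Taking $m=m_d$ in (\ref{upper}) gives
$F_d\leq(1-\gamma)L^{-1}(1+O(L^{-1/3}))$. Since $H_d-\gamma=L+O(1/d)$, this
completes the proof of Theorem \ref{main}.

Finally, take $m=2$. On $\mathcal A$, (\ref{common}) gives an outcome with
$r_j\geq d^{-7}$ and $w_j\geq d^{-6}$. So $W\geq d^{-13}>2t$, and the rule never
abstains. The system $\C^D$ is then never used and can be discarded, which
cannot increase $F(\rho,\psi)$. What remains is a commuting model that is still
more informative than $\{\proj{\psi_\theta}\}$. By (\ref{upper}),
$F_d^{\rm com}\leq1/2+8/(\ln d)^2$ for large $d$. This completes the proof of
Theorem \ref{com}.

\end{document}
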